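# Inverting Differential Covariance: Exact Recovery of Connectivity at Any Synaptic Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential covariance, the covariance between one neural signal and the time derivative of another, is used to estimate directed connectivity. Lin et al. (2017) analyzed it in passive networks with weak synapses and no loops, and argued that it makes false connections small. We show that false connections can be removed completely, using the same matrix, at any synaptic strength. Given the leak and noise parameters, every acyclic excitatory network is recovered from its differential covariance by one concave maximization, with no knowledge of the graph or of the order of the neurons. Inhibitory synapses may be included between known layers. For networks with loops and no reciprocal pairs, knowing the sign or the direction for each pair gives exact recovery up to a sharp bound on the norm of the differential covariance. Without that knowledge, for almost all weights, the sparsest matching network connects exactly the right pairs, and a graphical condition resolves the ambiguity between excitation and inhibition. The ordinary covariance is never used, so the results hold under additive time-reversible artifacts of any size.

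## 1 Introduction

Two neurons can be correlated without sharing a synapse. Lin et al. (2017) distinguished three causes: a recorded common input (type 1), a chain of synapses (type 2), and an unrecorded common input (type 3). They proposed to replace the covariance $\Sigma$ by the differential covariance $\Delta_{ij}=\mathrm{Cov}(dV_i/dt,V_j)$.

Their main theorem concerns acyclic networks with equal leak, independent unit noise, and a small ratio $\rho$ of synaptic to leak conductance. It states that $\Delta$ has order $\rho$ on connected pairs and order $\rho^3$ on unconnected pairs. The sign of an entry identifies a source and a sink, but does not separate an excitatory synapse $i\to j$ from an inhibitory synapse $j\to i$.

The methods that go beyond weak coupling use the ordinary covariance. Dynamical differential covariance (Chen et al., 2022) multiplies the derivative–signal covariance by $\Sigma^{-1}$, and is closely related to drift regression (Bento et al., 2010). Lyapunov models recover the weights from $\Sigma$ when the graph is known (Dettling et al., 2023). These methods lose a useful property of $\Delta$. Sensor noise and shared artifacts change $\Sigma$, but do not change $\Delta$ as long as they are time-reversible.

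In this paper we show that the ordinary covariance is not needed. The map from the network to $\Delta$ can be inverted exactly. Our main result, Theorem 1, allows arbitrary synaptic strengths, unequal leaks and correlated input noise, and leaves no false connections. We know of no earlier exact recovery theorem for general networks that uses $\Delta$ without $\Sigma$. We also show that the $\rho^3$ bound of Lin et al. fails for chains, so a correction to $\Delta$ is needed even to reach that order.

Section 2 describes the model and the methods. Section 3 presents the results, and Section 4 discusses related work and limitations. Formal statements and proofs are in Appendix A.

## 2 Methods

### 2.1 Models

#### 2.1.1 Passive neuron model

The voltages of $n$ neurons follow
$$dV=-BV\,dt+D^{1/2}d\beta,\qquad B=\Lambda-W. \tag{1}$$
Here $\beta$ is a standard Brownian motion, $\Lambda=\mathrm{diag}(g_1,\dots,g_n)$ contains the positive leak rates, and $D$ is a positive definite noise covariance. The matrix $W$ has zero diagonal, and $W_{ij}$ is the weight of the synapse $j\to i$. A synapse is excitatory if its weight is positive. A pair is *reciprocal* if $W_{ij}W_{ji}\ne0$.

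The network is *stable* if all eigenvalues of $B$ have positive real part. Every acyclic network is stable. In the stationary state,
$$B\Sigma+\Sigma B^T=D,\qquad R(h):=\mathrm{Cov}(V(t+h),V(t))=e^{-Bh}\Sigma\quad(h\ge0). \tag{2}$$
For stable $B$, the first equation has a unique solution, and it is positive definite.

We treat $\Lambda$ and $D$ as known. The model of Lin et al. is $\Lambda=gI$, $D=I$. In that case $g$ need not be known: replacing $(B,\Sigma)$ by $(B/g,g\Sigma)$ preserves $B\Sigma$, so the methods below, run with $\Lambda=I$, return $W/g$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

#### 2.1.2 Recording model

The recorded signal is $Y=V+\xi$. The artifact $\xi$ is centered, stationary and uncorrelated with $V$. We assume only that $\mathrm{Cov}(\xi(t+h),\xi(t))$ is symmetric for every $h$. Any instantaneous linear mixture of mutually uncorrelated scalar sources has this property, whatever their number, power and spectra.

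### 2.2 Inversion methods

#### 2.2.1 Step 1: differential covariance

With sampling interval $h$, compute
$$\hat\Delta=\frac{\hat C-\hat C^T}{2h},\qquad \hat C=\frac1m\sum_{k=0}^{m-1}Y((k+1)h)\,Y(kh)^T .$$
Up to end terms, this is the central-difference statistic of Lin et al. The artifact cancels from its expectation, which is $(R(h)-R(h)^T)/(2h)$. We define $\Delta$ as the limit of this expectation as $h\to0$, and set
$$M=\tfrac12D-\Delta,\qquad \hat M=\tfrac12D-\hat\Delta .$$

#### 2.2.2 Step 2: determinant maximization

Assign each neuron a layer number $\ell(i)$. By default all neurons are in one layer. For a tolerance $\eta\ge0$, solve the following problem over symmetric positive definite matrices $X$:
$$\begin{aligned}\text{maximize}\quad&\log\det X\\ \text{subject to}\quad&(\hat MX)_{ij}\le\Lambda_{ij}+\eta&&\text{if }\ell(i)=\ell(j),\\&|(\hat MX)_{ij}|\le\eta&&\text{if }\ell(i)<\ell(j).\end{aligned}\tag{3}$$
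The objective is strictly concave and the constraints are linear. If $\hat K$ is the maximizer, the estimate $\hat W$ is the off-diagonal part of $-\hat M\hat K$.

#### 2.2.3 Step 3: thresholding and refitting

This step is needed only with finite data. Threshold $\hat W$, and number the neurons so that the retained synapses run from smaller to larger index. Factor $\hat M=LPU$, with $L$ unit lower triangular, $P$ diagonal and $U$ unit upper triangular. The refitted weights are the retained entries of
$$\Lambda-L\Lambda U^{-T}. \tag{4}$$

#### 2.2.4 Networks with loops

Here we take $D=I$. Any diagonal $D$ reduces to this case by rescaling the voltages. For an antisymmetric matrix $J$, define the linear map
$$\Phi_J(E)=E-E^T+EJ+JE^T .$$

A *labeling* specifies, for each pair of neurons, either the sign or the direction that a synapse between them would have. It does not say which pairs are connected. A matrix $W$ with zero diagonal *conforms* to the labeling if it has no reciprocal pairs and its synapses agree with the labels. For each antisymmetric $N$ there is exactly one conforming $W$ with $W-W^T=N$. We call it $\omega(N)$. If all labels are excitatory, $\omega(N)$ is the entrywise positive part of $N$.

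With $\hat J=2\hat\Delta$, iterate from $N=0$
$$N\leftarrow N-\frac{1-\|\hat J\|}{9}\,\Phi_{\hat J}\big(\omega(N)-\Lambda\big), \tag{5}$$
and return $\hat W=\omega(N)$ at the limit.

## 3 Results

### 3.1 False connections in the raw differential covariance

For $\Lambda=D=I$ and $\rho=\|W\|\to0$, Lemma 2 gives
$$\Delta=\tfrac14(W-W^T)+\tfrac18\big(W^2-(W^T)^2\big)+O(\rho^3).$$
The common-input term $WW^T$ is absent, as Lin et al. found. However, a two-step path leaves a false connection of order $\rho^2$. Their Theorem 4, which claims order $\rho^3$ for every unconnected pair, therefore needs the additional hypothesis that no such path joins the pair. With stronger synapses, a false connection can exceed a true one, and then no threshold recovers the graph (Appendix A.1).

### 3.2 Determinant maximization removes type 1 and type 2 false connections

Theorem 1 shows that Eq. 3, with the exact $\Delta$ and $\eta=0$, returns $W$ exactly. In particular, **every acyclic excitatory network, with weights of any size, satisfies**
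$$W=\Lambda-MK,\qquad K=\arg\max\{\log\det X:\ X\succ0,\ MX\le\Lambda\text{ entrywise}\}.$$
The maximizer is $\Sigma^{-1}$, so the artifact-free covariance is also recovered.

With several layers, synapses from earlier to later layers may have either sign. With one neuron per layer, the theorem covers every signed acyclic network whose order is known.

Some restriction of this kind is necessary. By Theorem 2, each order of the neurons admits exactly one signed acyclic network with the given $\Delta$. This describes the source–sink ambiguity completely for acyclic networks. By Theorem 1, at most one of these networks is excitatory.

Theorem 3 and Lemma 4 give error bounds for sampled data. With Gaussian artifacts that have square-summable covariances, a sufficiently fine and long recording yields the exact graph with probability arbitrarily close to one.

### 3.3 Recovery extends to loops, up to a sharp bound

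By Theorem 4, Eq. 5 recovers every stable conforming network with $\|\Delta\|<1/2$. This condition involves only the measured matrix. For $\Lambda=I$ it holds whenever $\|W\|<1/\sqrt2$.

The constant $1/2$ cannot be improved. At $\|\Delta\|=1/2$ there is a continuum of four-neuron networks with the same graph, the same signs and the same differential covariance.

### 3.4 Sparsity separates excitation from inhibition

Theorem 5 uses no layers or labels. It concerns stable networks with $\Lambda=D=I$ and no reciprocal pairs, and it allows loops and strong synapses of both signs. For almost all weights, the sparsest such networks matching $\Delta$ connect exactly the true pairs.

The theorem also gives a graphical condition under which all directions, signs and weights are determined. For a connected graph without triangles, the answer is complete: the sparsest network is unique if and only if the graph contains a directed path of length two. The pattern $i\to i+3,\ i+4$ among the 50 visible neurons of Lin et al. meets this condition. The type 2 entries of $\Delta$ are what supply the missing information.

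### 3.5 Latent inputs cause only third-order errors

The exact results assume that all neurons are recorded. Corollary 1 allows any number of unrecorded neurons, provided that none of them both receives from and projects to recorded neurons. The error of Eq. 5 is then $O(\rho^3)$ on all pairs, including those joined by a recorded chain.

## 4 Discussion

### 4.1 Relation to other methods

The matrix $\Delta$ is known in statistical physics as the irreversible circulation (Tomita and Tomita, 1974); see Bhandari (2026) for a recent statistical treatment. The decomposition $B=(D/2-\Delta)\Sigma^{-1}$ and the linear relation between $B$ and $\Delta$ in Lemma 1 are classical (Kwon et al., 2005). Our contribution is to solve them for $B$ when $\Sigma$ is unavailable. Kaushik (2024) asked whether the leading eigenvector of the same matrix reflects the structure of a circulant network.

The immunity of time-antisymmetric statistics to mixtures of independent sources is the idea behind imaginary coherency (Nolte et al., 2004). Regression does not share it. For example, take $W=0$, $\Lambda=D=I$ and $\xi(t)=us(t)$, where $u$ is a fixed vector and $s$ is a smooth scalar process of unit variance. Regressing the forward derivative of $Y$ on $Y$ gives
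$$-(I+2uu^T)^{-1}=-I+\frac{2uu^T}{1+2u^Tu},$$
which connects every pair that shares the artifact. Our methods return $W=0$.

Lyapunov models address the complementary problem in which $\Sigma$ is known and $\Delta$ is not. Dettling et al. (2023) identify the weights on a known graph without reciprocal pairs, and Améndola et al. (2025) characterize which acyclic graphs can be distinguished. Our use of a rank condition in Theorem 5 follows their approach. The observation that excluding reciprocal pairs gives a useful inequality, which we need in Theorem 4, also appears in that literature (Dettling et al., 2023; Schwank and Drton, 2026). The synapse classes in Theorem 5 are the edge classes of Gallai (1967).

Log-determinants have been used to impose acyclicity in static regression models, by Bello et al. (2022) and, for nonnegative weights, by Rey et al. (2024). Here the networks matching $\Delta$ are parametrized linearly by a positive definite matrix. The log-determinant is concave in that parameter and selects the network without any loss function.

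Other approaches address unrecorded neurons directly, through sparse and low-rank structure (Jalali and Sanghavi, 2012) or correlations between derivatives (Tyloo et al., 2021). They use time-symmetric moments, which the artifact $\xi$ alters.

### 4.2 Caveats and future directions

The theorems concern the linear model, and they need the noise covariance and the relative leak rates. Exactness requires a complete recording. Theorem 5 is an identifiability statement, and we do not have an efficient algorithm for its sparsest network in general. For graphs with triangles, its condition for uniqueness is only shown to be sufficient.

Reciprocal pairs cannot be admitted in general by any method under our recording model. If $\Lambda=D=I$ and $W$ is symmetric, then $R(h)$ is symmetric, so the activity is itself an allowed artifact. The sum of this activity and that of an independent unconnected network can be attributed to either network.

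Extensions to nonlinear neurons and synaptic delays, and tests on experimental data, are left for future work.

## Appendix

## A Derivations

### A.1 A 3-neuron chain

Let $\Lambda=D=I$, and consider $1\to2\to3$ with $W_{21}=a>0$ and $W_{32}=b>0$. Solving Eq. 2 entry by entry gives
$$\Sigma_{11}=\tfrac12,\quad\Sigma_{12}=\tfrac a4,\quad\Sigma_{13}=\tfrac{ab}8,\quad\Sigma_{22}=\tfrac12+\tfrac{a^2}4,\quad\Sigma_{23}=\tfrac b4+\tfrac{3a^2b}{16}.$$
Since $\Delta=I/2-B\Sigma$ (Lemma 1),
$$\Delta_{21}=\frac a4,\qquad\Delta_{32}=\frac b4+\frac{a^2b}{16},\qquad\Delta_{31}=\frac{ab}8 .$$

The false connection $\Delta_{31}$ is of second order, and it exceeds the true connection $\Delta_{21}$ when $b>2$. The proof of Theorem 4 in Lin et al. assumes that a neuron projecting to $i$ but not to $j$ has no connection with $j$. It omits the case where that neuron receives from $j$.

Nevertheless, $\Delta$ contains the exact weights. For three neurons, Eq. 4 reads
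$$W_{21}=4\Delta_{21},\qquad W_{32}=\frac{4\Delta_{32}}{1+4\Delta_{21}^2},\qquad W_{31}=4\Delta_{31}-2\Delta_{21}W_{32},$$
which returns $a$, $b$ and $0$.

### A.2 Acyclic networks are recovered exactly

Given the layers, call a network *admissible* if:

- it is acyclic;
- no synapse runs from a later layer to an earlier one;
- every synapse within a layer is excitatory.

We first prove two lemmas for general stable networks. We then show that admissible networks are recovered exactly, describe all acyclic solutions, and bound the effect of errors in $\Delta$.

**Lemma 1.** Let $Q$ be antisymmetric and $M_Q=D/2-Q$.

(a) For stable $B$, the matrix $\Delta$ is antisymmetric and $B\Sigma=M$.

(b) A stable $B$ has $\Delta=Q$ if and only if $BM_Q^T$ is symmetric. For $D=I$, this condition is $\Phi_{2Q}(B)=0$.

**Proof.** Eq. 2 gives $\Delta=(\Sigma B^T-B\Sigma)/2=D/2-B\Sigma$, which is (a).

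If $\Delta=Q$, then $BM_Q^T=B\Sigma B^T$ is symmetric. Conversely, suppose that $BM_Q^T$ is symmetric. Then $\Sigma'=B^{-1}M_Q=B^{-1}(M_QB^T)B^{-T}$ is symmetric, and
$$B\Sigma'+\Sigma'B^T=M_Q+M_Q^T=D.$$
Uniqueness in Eq. 2 gives $\Sigma'=\Sigma$, so $\Delta=Q$. For $D=I$ we have $2(BM_Q^T-M_QB^T)=\Phi_{2Q}(B)$. ∎

**Lemma 2.** Let $\Lambda=D=I$ and $N=W-W^T$. For a stable network, $J=2\Delta$ is the unique antisymmetric solution of
$$2J=N+WJ+JW^T. \tag{6}$$
If $\|W\|\le\rho<1$, the network is stable and
$$\Big\|J-\tfrac12N-\tfrac14\big(W^2-(W^T)^2\big)\Big\|\le\frac{\rho^3}{1-\rho}. \tag{7}$$

**Proof.** Eq. 6 is $\Phi_J(I-W)=0$, so the first claim is Lemma 1(b). If $\|W\|\le\rho<1$, the eigenvalues of $B$ lie within $\rho$ of 1, which gives stability.

The map $T(Z)=(WZ+ZW^T)/2$ has norm at most $\rho$. Hence Eq. 6 gives $J=\sum_{k\ge0}T^k(N/2)$. Now use $\|N/2\|\le\rho$ and $WN+NW^T=W^2-(W^T)^2$. ∎

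**Lemma 3.** Let the network be admissible and $H=B^{-1}$. Suppose that a matrix $A$ satisfies $A_{ij}\le\Lambda_{ij}+\eta$ when $\ell(i)=\ell(j)$, and $|A_{ij}|\le\eta$ when $\ell(i)<\ell(j)$. Then
$$\mathrm{tr}(HA)\le n+\eta\sum_{i,j}|H_{ij}| .$$

**Proof.** Since the network is acyclic,
$$H=\sum_{k=0}^{n-1}(\Lambda^{-1}W)^k\Lambda^{-1}.$$
Thus $H_{ji}$ is a sum over directed paths from $i$ to $j$, and:

- $H_{ii}=1/g_i$, because no path returns to its start.
- $H_{ji}=0$ if $\ell(i)>\ell(j)$, because no path reaches an earlier layer.
- $H_{ji}\ge0$ if $\ell(i)=\ell(j)$, because such a path stays within the layer.

In $\mathrm{tr}(HA)=\sum_{i,j}H_{ji}A_{ij}$, the terms with $\ell(i)>\ell(j)$ vanish. Those with $\ell(i)<\ell(j)$ are at most $\eta|H_{ji}|$. Those with $\ell(i)=\ell(j)$ are at most $H_{ji}(\Lambda_{ij}+\eta)$. Finally, $\sum_iH_{ii}g_i=n$. ∎

**Theorem 1.** Let $\Lambda$ be positive diagonal, let $D$ be positive definite, and let $W$ be admissible, with weights of any size. With $\hat M=M$ and $\eta=0$, Eq. 3 has the unique maximizer $K=\Sigma^{-1}$, and
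$$W=\Lambda-MK .$$
In particular, two admissible networks with the same differential covariance are equal.

**Proof.** By Lemma 1, $MK=B$, so $K$ is feasible. The same lemma gives $\Sigma=HM$. For any feasible $X$, Lemma 3 with $A=MX$ therefore gives
$$\mathrm{tr}(\Sigma X)=\mathrm{tr}(HMX)\le n .$$
The matrix $\Sigma^{1/2}X\Sigma^{1/2}$ is positive definite. The inequality of arithmetic and geometric means, applied to its eigenvalues, gives
$$\frac{\det X}{\det K}\le\Big(\frac{\mathrm{tr}(\Sigma X)}n\Big)^n\le1 .$$
Equality forces all these eigenvalues to equal 1, that is, $X=K$. ∎

**Theorem 2.** Fix $\Lambda$, $D$ and an order of the neurons. The map $W\mapsto\Delta$ is a bijection from the strictly lower triangular matrices onto the antisymmetric matrices. Its inverse is smooth and is given by Eq. 4, where $M=LPU$.

**Proof.** Injectivity is Theorem 1 with one neuron per layer.

Let $Q$ be antisymmetric. Each leading principal submatrix of $M_Q$ has a positive definite symmetric part. Its eigenvalues therefore have positive real part, and its determinant is positive. So the factorization $M_Q=LPU$ exists and depends smoothly on $Q$.

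The matrix $B=L\Lambda U^{-T}$ is lower triangular with diagonal $\Lambda$, hence stable. Moreover, $BM_Q^T=L\Lambda PL^T$ is symmetric. By Lemma 1(b), its differential covariance is $Q$. ∎

**Theorem 3.** In the setting of Theorem 1, let $\kappa=\sum_{i,j}|H_{ij}|+n\|H\|$ and $\varepsilon=\|\hat\Delta-\Delta\|$. If $\varepsilon\|K\|\le\eta\le1/(8\kappa)$, then Eq. 3 has a unique maximizer, and
$$\max_{i\ne j}|\hat W_{ij}-W_{ij}|\le\|M\|\,\|K\|\sqrt{8\kappa\eta}+2\eta .$$
Suppose also that every synapse has magnitude at least $w$, and that this bound is below $w/2$. Then thresholding $|\hat W_{ij}|$ at $w/2$ gives the exact graph. For a fixed network, the weights refitted in Step 3 have error $O(\varepsilon)$.

**Proof.** We have $\|\hat MK-B\|\le\varepsilon\|K\|\le\eta$, so $K$ is feasible.

Let $X$ be feasible and put $t=\mathrm{tr}(\Sigma X)$. Then $\mathrm{tr}X\le\|K\|t$, and Lemma 3 gives
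$$t=\mathrm{tr}(H\hat MX)+\mathrm{tr}\big(H(M-\hat M)X\big)\le n+\eta\sum_{i,j}|H_{ij}|+\eta\|H\|\,t .$$
Since $\eta\|H\|\le1/2$, it follows that $t\le n+2\kappa\eta$. The feasible set is thus bounded. The determinant attains its maximum on the closure of this set, and the maximum is at least $\det K>0$. Hence a positive definite maximizer $\hat K$ exists. It is unique by strict concavity.

Let $x_1,\dots,x_n$ be the eigenvalues of $\Sigma^{1/2}\hat K\Sigma^{1/2}$. Optimality gives $\sum_i\log x_i\ge0$, so
$$\sum_i(x_i-1-\log x_i)\le2\kappa\eta\le\tfrac14 .$$
For $x>0$ we have $x-1-\log x\ge(x-1)^2/(2\max(1,x))$. This first gives $x_i\le2$, and then $\sum_i(x_i-1)^2\le8\kappa\eta$. Therefore
$$\|\hat K\|\le2\|K\|,\qquad\|\hat K-K\|\le\|K\|\sqrt{8\kappa\eta}.$$
The stated bound follows from $\hat M\hat K-B=M(\hat K-K)+(\hat M-M)\hat K$.

The claim about thresholding is immediate. Step 3 then uses a correct order, so its error is $O(\varepsilon)$ by the smoothness in Theorem 2. ∎

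**Lemma 4.** Suppose that $Y$ is Gaussian. Put $c_{ij}(k)=\mathrm{Cov}(Y_i(kh),Y_j(0))$ and assume that $F^2=\max_{i,j}\sum_{k\in\mathbb Z}c_{ij}(k)^2$ is finite. With probability at least $1-\alpha$,
$$\|\hat\Delta-\Delta\|\le\frac h2\|B\|^2\|\Sigma\|+\frac{nF}h\sqrt{\frac2{\alpha m}} .$$

**Proof.** The Cauchy–Schwarz inequality gives $\|R(s)\|\le\|\Sigma\|$, and $R''(s)=B^2R(s)$. Taylor's formula then bounds $\|\mathbb E\hat\Delta-\Delta\|$ by the first term.

The Gaussian fourth-moment formula gives
$$\mathrm{Var}\,\hat C_{ij}\le\frac1m\sum_k\big(|c_{ii}(k)c_{jj}(k)|+|c_{ij}(k+1)c_{ji}(k-1)|\big)\le\frac{2F^2}m .$$
Hence $\mathbb E\|\hat\Delta-\mathbb E\hat\Delta\|_F^2\le2n^2F^2/(mh^2)$. Markov's inequality gives the second term. ∎

### A.3 Recovery in networks with loops

**Theorem 4.** Let $D=I$, fix a labeling, and let $W$ be a stable conforming network with $J=2\Delta$.

(a) For any antisymmetric $\hat J$ with $\|\hat J\|<1$, Eq. 5 converges geometrically, and
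$$\|\hat W-W\|_F\le\frac{\sqrt2\,\|B\|}{1-\|\hat J\|}\,\|\hat J-J\|_F .$$
In particular, if $\|\Delta\|<1/2$, then $W$ is recovered exactly from $\Delta$.

(b) If $\rho=\|\Lambda^{-1/2}W\Lambda^{-1/2}\|<1$, then $\|J\|\le\rho/\sqrt{1-\rho^2}$. This holds whether or not $W$ conforms. Thus $\rho<1/\sqrt2$ implies $\|\Delta\|<1/2$.

(c) Exact recovery can fail when $\|\Delta\|=1/2$, even if the graph and all signs are known.

**Proof.** *Part (a).* Put $\theta=\|\hat J\|$ and $f(N)=\Phi_{\hat J}(\omega(N)-\Lambda)$. The map $f$ sends antisymmetric matrices to antisymmetric matrices. For two such matrices $N,N'$, let
$$E=\omega(N)-\omega(N'),\qquad Z=E-E^T=N-N',\qquad S=E+E^T .$$
Depending on the label of the pair, $\omega(N)_{ij}+\omega(N)_{ji}$ equals $N_{ij}$, $-N_{ij}$, $|N_{ij}|$ or $-|N_{ij}|$. Each of these is 1-Lipschitz in $N_{ij}$. Hence $\|S\|_F\le\|Z\|_F$ and $\|E\|_F\le\|Z\|_F/\sqrt2$. Also,
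$$f(N)-f(N')=Z+\tfrac12(S\hat J+\hat JS)+\tfrac12(Z\hat J-\hat JZ).$$
The last term is orthogonal to $Z$ in the Frobenius inner product, because $\mathrm{tr}(Z^TZ\hat J)=\mathrm{tr}(ZZ^T\hat J)=0$. Therefore
$$\langle f(N)-f(N'),Z\rangle\ge(1-\theta)\|Z\|_F^2,\qquad\|f(N)-f(N')\|_F\le3\|Z\|_F. \tag{8}$$
Expanding the square shows that Eq. 5 is a contraction with factor at most $\sqrt{1-(1-\theta)^2/9}$. It converges to the unique zero $\hat N$ of $f$.

Now take $N=W-W^T$, so that $\omega(N)=W$. Since $\Phi_J(B)=0$,
$$f(N)=-B(\hat J-J)-(\hat J-J)B^T .$$
Eq. 8 gives $(1-\theta)\|\hat N-N\|_F\le2\|B\|\|\hat J-J\|_F$. Combining this with $\|\hat W-W\|_F\le\|\hat N-N\|_F/\sqrt2$ proves (a).

*Part (b).* The matrix $J$ is normal, with imaginary eigenvalues. Let $Jx=\mathrm i\lambda x$ with $x\ne0$ and $\lambda$ real. Then $x^*J=\mathrm i\lambda x^*$. With $z=x^*Bx$,
$$0=x^*\Phi_J(B)x=z-\bar z+\mathrm i\lambda(z+\bar z).$$
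The number $z$ lies in the disk with center $c=x^*\Lambda x>0$ and radius $\rho c$. Hence
$$|\lambda|=\frac{|\mathrm{Im}\,z|}{\mathrm{Re}\,z}\le\frac{\rho}{\sqrt{1-\rho^2}}.$$

*Part (c).* Take $n=4$ and $\Lambda=I$, with nonzero weights
$$W_{21}=W_{43}=2,\qquad W_{31}=W_{42}=W_{14}=t,\qquad W_{23}=-t .$$
The network is acyclic at $t=0$, so it is stable for small $t>0$. All these networks have the same graph and signs, and no reciprocal pair. Let $J_{21}=J_{43}=1$ and $J_{12}=J_{34}=-1$, with all other entries zero. Then
$$B(I+J)=\begin{pmatrix}1&-1&-t&-t\\-1&3&t&-t\\-t&t&1&-1\\-t&-t&-1&3\end{pmatrix}$$
is symmetric. By Lemma 1(b), $\Delta=J/2$ for every small $t>0$, and $\|\Delta\|=1/2$. ∎

**Corollary 1.** Consider a network of any size with $\Lambda=D=I$ and $\rho=\|W\|\le1/2$, of which a set $O$ of $n$ neurons is recorded. Suppose that $W_{OO}$ conforms to the labeling, and that no unrecorded neuron both receives from and projects to $O$. Then Eq. 5 applied to $\hat J=2\Delta_{OO}$ satisfies
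$$\|\hat W-W_{OO}\|_F\le21\sqrt n\,\rho^3 .$$

**Proof.** The hypothesis gives $(W^2)_{OO}=(W_{OO})^2$. Let $J_0$ be twice the differential covariance of the isolated network $W_{OO}$. Applying Eq. 7 to both networks gives $\|\hat J-J_0\|\le4\rho^3$, so $\|\hat J-J_0\|_F\le4\sqrt n\rho^3$. Theorem 4(b) gives $\|\hat J\|\le1/\sqrt3$. Now apply Theorem 4(a) to $W_{OO}$, using $\|I-W_{OO}\|\le3/2$. ∎

### A.4 Directionality and the sign of a synapse

In this section $\Lambda=D=I$, and all graphs and networks have no reciprocal pairs.

An *open triple* $i-k-j$ consists of three distinct neurons such that $k$ is connected to both $i$ and $j$, while $i$ and $j$ are not connected. It is an *open chain* if its two synapses form a directed path. Link two synapses when they form an open triple, and call the equivalence classes generated by these links *classes*. A class is *anchored* if it contains an open chain.

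**Theorem 5.** Fix a directed graph $G$. For Lebesgue-almost every stable $W$ supported on $G$, the following holds for every stable network $W'$ with the same differential covariance.

(a) Every pair connected in $W$ is connected in $W'$. Hence $W$ has the fewest possible synapses, and every sparsest $W'$ connects exactly the same pairs.

(b) If $W'$ is sparsest, the synapses whose directions differ from those in $W$ form a union of unanchored classes. If every class is anchored, then $W'=W$.

(c) Suppose that the undirected graph of $G$ has no triangle. Then the sparsest $W'$ are exactly the networks obtained by replacing the block $W_C$ by $-W_C^T$ on some of the connected components $C$ that have no directed path of length two.

**Proof.** *Part 1: the exceptional set.* For a graph $G'$, let $\mathbb R^{G'}$ be the space of matrices supported on its synapses. Let $p_{G'}(J)$ and $q_{G'}(J)$ be the Gram determinants of $\Phi_J$ restricted to $\mathbb RI\oplus\mathbb R^{G'}$ and to $\mathbb R^{G'}$, respectively. These are polynomials in $J$, and each vanishes exactly when the corresponding restriction is not injective. Since $G'$ has no reciprocal pair, $q_{G'}(0)\ne0$.

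By Eq. 2, $J(W)=2\Delta$ is a rational function of $W\in\mathbb R^G$, defined at every stable $W$, with $J(0)=0$. A rational function either vanishes identically or vanishes only on a null set. There are finitely many graphs $G'$. Outside a null set, we may therefore assume that all weights of $W$ on $G$ are nonzero and that, for every $G'$:

- $q_{G'}(J(W))\ne0$;
- if $p_{G'}(J(W))=0$, then $p_{G'}(J(\cdot))$ vanishes identically on $\mathbb R^G$.

By the first property, each $G'$ supports at most one network matching $\Delta$, because the difference of two such networks lies in the kernel of $\Phi_{J(W)}$.

*Part 2: reduction to weak coupling.* Let $W'$ match $\Delta$, and let $G'$ be its graph. Then $\Phi_{J(W)}(I-W')=0$, so $p_{G'}(J(\cdot))$ vanishes identically.

Take any $X\in\mathbb R^G$ and put $J_s=J(sX)=O(s)$ for small $s>0$. The kernel of $\Phi_{J_s}$ contains a nonzero element of $\mathbb RI\oplus\mathbb R^{G'}$. Its coefficient of $I$ is nonzero, because $q_{G'}(J_s)\ne0$ for small $s$. We may thus write it as $I-W'_s$ with $W'_s\in\mathbb R^{G'}$.

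The pair $(W'_s,J_s)$ satisfies Eq. 6, with $N'_s=W'_s-W_s'^T$. Since $\|N'_s\|_F=\sqrt2\|W'_s\|_F$, we obtain
$$\sqrt2\,\|W'_s\|_F\le2\|J_s\|_F+2\|J_s\|\,\|W'_s\|_F .$$
Hence $W'_s=O(s)$, and Lemma 2 applies to both $sX$ and $W'_s$ with the same $J_s$. The first-order terms in Eq. 7 give
$$N'_s=s(X-X^T)+O(s^2). \tag{9}$$
Choosing $X$ with a single nonzero synapse proves (a).

*Part 3: open triples.* Suppose that $W'$ is sparsest, so $G$ and $G'$ connect the same pairs. For a connected pair, put $a_{ik}=1$ if $k\to i$ in $G$, and $a_{ik}=0$ if $i\to k$. Define $a'_{ik}$ in the same way from $G'$.

For $X\in\mathbb R^G$ and $N=X-X^T$, we have $X_{ik}=a_{ik}N_{ik}$ and $X_{ki}=-(1-a_{ik})N_{ik}$. Therefore
$$\big(X^2-(X^T)^2\big)_{ij}=\sum_l(a_{il}+a_{lj}-1)N_{il}N_{lj}, \tag{10}$$
where $l$ ranges over the common neighbors of $i$ and $j$. The same formula holds on $G'$ with $a'$.

Let $i-k-j$ be an open triple, and choose $X$ nonzero on exactly its two synapses. Compare the $(i,j)$ entries of Eq. 7 for $sX$ and $W'_s$. Both first-order terms vanish, since $i$ and $j$ are not connected in either graph. By Eqs. 9 and 10, the terms of order $s^2$ give
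$$a_{ik}+a_{kj}=a'_{ik}+a'_{kj}.$$
If the sum is 0 or 2, the triple is an open chain and neither synapse is reversed. If the sum is 1, both are reversed or neither is. So the reversed synapses form a union of unanchored classes. If all classes are anchored, then $G'=G$, and Part 1 gives $W'=W$. This proves (b).

*Part 4: graphs without triangles.* Any two synapses that share a neuron now form an open triple. The classes are thus the synapse sets of the connected components. A component $C$ is unanchored exactly when it has no directed path of length two, and then $W_C^2=0$.

In that case $J_C=(W_C-W_C^T)/2$ solves Eq. 6 for both $W_C$ and $-W_C^T$. Both blocks are nilpotent, hence stable. Since $\Delta$ is block diagonal over the components, every replacement listed in (c) preserves it. By (b), there are no other sparsest graphs, and by Part 1 there are no other weights on these graphs. ∎

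## References

Améndola, C., Boege, T., Hollering, B., and Misra, P. (2025). Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

Bello, K., Aragam, B., and Ravikumar, P. (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *Advances in Neural Information Processing Systems*, 35.

Bento, J., Ibrahimi, M., and Montanari, A. (2010). Learning networks of stochastic differential equations. *Advances in Neural Information Processing Systems*, 23.

Bhandari, A. (2026). Measuring the arrow of time: Identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431.

Chen, Y., Rosen, B. Q., and Sejnowski, T. J. (2022). Dynamical differential covariance recovers directional network structure in multiscale neural systems. *Proceedings of the National Academy of Sciences*, 119.

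Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, 44. arXiv:2209.03835.

Gallai, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18.

Jalali, A., and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *International Conference on Machine Learning*. arXiv:1106.1887.

Kaushik, V. (2024). *Cyclicity Analysis of the Ornstein-Uhlenbeck Process*. PhD thesis, University of Illinois Urbana-Champaign. arXiv:2409.12102.

Kwon, C., Ao, P., and Thouless, D. J. (2005). Structure of stochastic dynamics near fixed points. *Proceedings of the National Academy of Sciences*, 102.

Lin, T. W., Das, A., Krishnan, G. P., Bazhenov, M., and Sejnowski, T. J. (2017). Differential covariance: A new class of methods to estimate sparse connectivity from neural recordings. *Neural Computation*, 29. arXiv:1706.02451.

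Nolte, G., Bai, O., Wheaton, L., Mari, Z., Vorbach, S., and Hallett, M. (2004). Identifying true brain interaction from EEG data using the imaginary part of coherency. *Clinical Neurophysiology*, 115.

Rey, S., Saboksayr, S. S., and Mateos, G. (2024). Non-negative weighted DAG structure learning. arXiv:2409.07880.

Schwank, R., and Drton, M. (2026). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

Tomita, K., and Tomita, H. (1974). Irreversible circulation of fluctuation. *Progress of Theoretical Physics*, 51.

Tyloo, M., Delabays, R., and Jacquod, P. (2021). Reconstructing network structures from partial measurements. *Chaos*, 31, 103117.
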